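\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{natbib,booktabs,amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cB}{\mathcal B}
\newcommand{\Ent}{\operatorname{Ent}}

\title{Mixability needs memory:\\ Logarithmic regret requires quadratic space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For online logistic regression in dimension $d$, gradient descent stores one vector and has regret $O(\sqrt n)$. Second-order methods, such as the Gaussian Aggregating Forecaster, store a $d\times d$ matrix and have regret $O(d\log n)$. It is natural to look for a smaller summary of the past that keeps the fast rate.

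We prove that there is none. For any $\varepsilon>0$ and any polynomial horizon $n\ge d^3$, every forecaster with $d^{2-\varepsilon}$ bits of memory has regret $\Omega(\sqrt n)$, so gradient descent is optimal among them up to a constant factor. Moreover, regret $O(d\log n)$ takes exactly $\Theta(d^2\log n)$ bits. The forecaster may be improper, randomized and computationally unbounded, while the data are fixed in advance and follow the logistic model. The same bounds hold for the squared loss. The construction also shows that the Perceptron's mistake bound is essentially optimal under subquadratic memory.
\end{abstract}

\section{Introduction}

An online forecaster observes an input $x_t\in\R^d$, outputs a prediction $\hat y_t$, and is then shown the label $y_t$. Its regret after $n$ rounds against the linear predictor $\theta$ is
\[
R_n(\theta)=\sum_{t=1}^n\ell(\hat y_t,y_t)-\sum_{t=1}^n\ell(\theta^\top x_t,y_t).
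\]
Our main example is the logistic loss, with $\|x_t\|\le R$ and $\|\theta\|\le B$.

Online Gradient Descent (OGD, \citealp{zinkevich}) guarantees regret $O(BR\sqrt n)$ and keeps $d$ numbers in memory. Since the loss is mixable, much smaller regret is possible. The aggregating forecaster achieves $O(d\log(BRn))$ \citep{kakade,foster}, but its implementations, including the recent one of \citet{digennaro}, keep the whole sample. The Gaussian Aggregating Forecaster (GAF) of \citet{gaf} replaces past losses by quadratic surrogates. The sample is then summarized by a mean and a covariance matrix, and the regret remains logarithmic in $n$. A matrix of the same size is maintained by Online Newton Step (ONS, \citealp{ons}), by AIOLI \citep{aioli}, by FOLKLORE \citep{folklore} and, for the squared loss, by the forecaster of \citet{vovk} and \citet{azoury}.

\citet{gaf} ask whether other surrogates could make aggregation cheaper still. A basic form of this question is whether the past has any summary, much smaller than a $d\times d$ matrix, that preserves the benefit of mixability. There are reasons to hope so. Low-rank sketches of the matrix work when its spectrum decays \citep{luo,he}. For least squares with i.i.d.\ data, averaged stochastic gradient attains the fast rate with $O(d)$ numbers, whatever the spectrum \citep{bach}.

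Known memory lower bounds do not settle the question. Following \citet{raz}, \citet{sharan} showed that Gaussian linear regression to accuracy $\epsilon$ takes $\Omega(d\log\log(1/\epsilon))$ samples with subquadratic memory, and \citet{openai} improved this to $\Omega(d\log(1/\epsilon))$. These costs are compatible with logarithmic regret. \citet{dagan} proved that quadratic memory is needed to output a predictor that fits a past stream, which a forecaster is never asked to do. A question of \citet{woodworth} led to trade-offs between memory and oracle calls in convex optimization and feasibility \citep{marsden,bzj,chen,blanchard}. There the algorithm proposes parameters and the oracle reacts to them, so the results cover neither improper forecasters nor data fixed in advance. Memory has also been studied for finitely many experts \citep{srinivas,peng}, in the slow-rate regime. To our knowledge, regret $O(d\log n)$ with $\widetilde O(d)$ bits had not been ruled out.

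\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Memory $S$ (bits) & Upper bound on the regret & Lower bound (this paper)\\
\midrule
$d\log n\lesssim S\le d^{2-\varepsilon}$ & $O(\sqrt n)$ (OGD) & $\Omega(\sqrt n)$\\
$S=d^2/\log^{q+2}n$, $q\ge2$ & $O(\sqrt n)$ (OGD) & $n^{1/2-1/(2q)}$\\
$S=o(d^2\log n)$ & & $\omega(d\log n)$\\
$S\gtrsim d^2\log n$ & $O(d\log n)$ (ONS) & \\
\bottomrule
\end{tabular}
\caption{Memory and regret in logistic regression, for $B=R=1$ and $d^3\le n\le d^{O(1)}$.}
\label{tab}
\end{table}

\medskip\noindent\textbf{Contributions}\quad
We show that the matrix cannot be compressed (Table~\ref{tab}). Over polynomial horizons, $d^{2-\varepsilon}$ bits force a regret of order $BR\sqrt n$, the rate of OGD in both $n$ and $BR$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). Saving even a polylogarithmic factor on $d^2$ makes the regret polynomial in $n$, for horizons up to $\exp(d^{\Omega(1)})$. For regret $O(d\log n)$, both the $d^2$ entries and their $\log n$ bits of precision are needed (Theorem~\ref{thm:tight}). Section~\ref{sec:specific} extends these results to the squared loss, to classification with a margin, and to the feasibility problem, where we improve the exponents of \citet{blanchard}.

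The proof builds a sequence of inputs along which a single parameter looks, to a forecaster with small memory, like many unrelated parameters. Recursively recycling randomness against a space-bounded observer is the idea behind the generator of \citet{nisan}, and nested scales also appear in \citet{blanchard}. The new ingredients are a recycling step that is linear over the reals and loses almost nothing in norm, and an entropy inequality (Lemma~\ref{lem:key}) that allows this step to be iterated.

\section{Setting}

\paragraph{Setting and notation}
Labels are in $\{-1,1\}$. Unless stated otherwise, $\ell(\hat y,y)=-\log\sigma(y\hat y)$ with $\sigma(z)=1/(1+e^{-z})$. Up to rescaling $B$, this is the two-class case of \citet{gaf}. Logarithms are natural, and $h(\cdot\mid\cdot)$ is conditional differential entropy. We write
\[
\kappa=\frac{BR\sqrt n}{d}.
\]
Logarithmic bounds improve on OGD only when $\kappa$ is large, so this is the regime we study.

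\paragraph{Forecasters with bounded memory}
A forecaster with $S$ bits has a state $W_t\in\{0,1\}^S$ and a random seed $\omega$ independent of the data. It starts from $W_0=0$ and computes
\[
\hat y_t=f_t(W_{t-1},x_t,\omega),\qquad W_t=g_t(W_{t-1},x_t,y_t,\omega),
\]
where $f_t,g_t$ are arbitrary measurable maps. Only the state carried between rounds is counted. The seed, the clock and all computation within a round are free, and $\hat y_t$ need not be linear in $x_t$. The minimax regret is
\[
\cR(n,d,S)=\inf_{\text{forecasters}}\ \sup_{(x_t,y_t)_{t\le n}}\ \sup_{\|\theta\|\le B}\E_\omega\big[R_n(\theta)\big],
\]
where the sequences satisfy $\|x_t\|\le R$ and are fixed in advance. It is nonincreasing in $S$.

\section{Construction and regret lower bound}
\label{sec:construction}

The hard sequence is indexed by a complete tree of depth $k$ in which each internal node has $T$ children. It also depends on a block size $r$ and a number of repetitions $M$. It lives in dimension $D=2kTr\le d$, the remaining coordinates being zero.

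\paragraph{Construction}
Let $\xi\in\R^D$ be a standard Gaussian vector conditioned on $\|\xi\|\le2\sqrt D$, and set $\theta^*=B\xi/(2\sqrt D)$. Each node $v$ at depth $l$ receives a matrix $\Phi_v$ with $D-lTr$ orthonormal rows in $\R^D$. We call $\xi_v=\Phi_v\xi$ the \emph{secret} of $v$. At the root, $\Phi_v=I$.

At an internal node $v$, split the secret as
\[
\xi_v=(w,u_1,\dots,u_T)\in\R^m\times(\R^r)^T,
\]
and draw fresh matrices $G_1,\dots,G_T\in\R^{m\times r}$ with independent $\mathcal N(0,1/D)$ entries. For $0\le j\le T$, define the linear map
\begin{equation}\label{eq:A}
A_j(w,u_1,\dots,u_T)=w+\sum_{i>j}G_iu_i .
\end{equation}
For $1\le j\le T$, the $j$-th child $vj$ of $v$ receives
\[
\Phi_{vj}=(A_jA_j^\top)^{-1/2}A_j\Phi_v .
\]
This is well defined since $A_jA_j^\top\succeq I$, and its rows are orthonormal.

The $T^k$ leaves are visited from left to right. At a leaf $v$, each of the $D/2$ inputs $x=R\,\Phi_v^\top e_i$ is presented $M$ times, with independent labels such that $\mathbb P(y=1)=\sigma(x^\top\theta^*)$. This takes $DT^kM/2$ rounds. Any remaining rounds have $x_t=0$ and uniform labels. Thus the model is well specified, and the inputs depend neither on $\theta^*$ nor on the forecaster.

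\medskip
Our main result is the following.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. Let $BR\le\sqrt d$ and let $k\ge1$ be an integer such that $\kappa\ge(Ck)^{k/2}$. If
\[
d\le S\le\frac{d^2}{k\,\kappa^{2/k}\log\kappa},
\qquad\text{then}\qquad
\cR(n,d,S)\ge\frac{BR\sqrt n}{(Ck)^{k/2}} .
\]
\end{theorem}

Two choices of the depth $k$ give the first two rows of Table~\ref{tab}.

\begin{corollary}\label{cor:main}
Let $BR\le\sqrt d$.
\begin{itemize}
\item[(i)] For all $\varepsilon\in(0,1]$ and $A\ge1$ there is $c>0$ such that, if $d\ge1/c$, $1/c\le\kappa\le d^A$ and $S\le d^{2-\varepsilon}$, then $\cR(n,d,S)\ge c\,BR\sqrt n$.
\item[(ii)] There is a universal $\kappa_0$ such that, if $\kappa\ge\kappa_0$, $q\ge2$ and $d\le S\le d^2/\log^{q+2}\kappa$, then $\cR(n,d,S)\ge(BR\sqrt n)^{1-1/q}$.
\end{itemize}
\end{corollary}

OGD attains $3BR\sqrt n$ with $O(d\log(nd))$ bits (Lemma~\ref{lem:upper}). Hence, in the regime of (i), the minimax regret has the same order for all memory sizes from nearly linear to $d^{2-\varepsilon}$. In particular, no sketch or family of surrogates of that size can guarantee regret $\mathrm{poly}(d)\,n^{0.49}$. The next result covers the other end of the range.

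\begin{theorem}\label{thm:tight}
Let $BR\le\sqrt d$ and let $T\ge1$ be an integer with $d\ge16T$ and $\log\kappa\ge6\log T+44$. If
\[
S\le\frac{d^2\log\kappa}{1024\,T^2},
\qquad\text{then}\qquad
\cR(n,d,S)\ge\frac T8\,d\log\kappa .
\]
\end{theorem}

For $B=R=1$ and $n\ge d^3$ we have $\log\kappa\ge\frac16\log n$. Regret $O(d\log n)$ therefore needs $\Omega(d^2\log n)$ bits as $d\to\infty$, and ONS matches this (Lemma~\ref{lem:upper}).

Both theorems rest on one fact: the forecaster is uncertain about the secret of \emph{every} leaf when it arrives there. Let $W_v$ denote its state just before the first round of the subtree of $v$.

\begin{proposition}\label{prop:hidden}
Consider the construction above, or any variant in which each leaf $v$ produces a fixed number of rounds from $(\Phi_v,\xi_v)$ and fresh randomness. Let $p\ge1$ be an integer with $p+2\le r/2$. For every deterministic forecaster with $S$ bits and every leaf $v$,
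\[
h(\xi_v\mid\Phi_v,W_v)\ge\frac D2\Big(\frac12\log(2\pi e)-\Lambda\Big),
\]
where
\begin{equation}\label{eq:Lambda}
\Lambda=\Big(\frac r{r-p-2}\Big)^k\Big(1+\frac k2\log(700kT)+\frac{kS}{pr}\Big).
\end{equation}
\end{proposition}

We outline the argument here. Complete proofs are in Appendix~\ref{app:main}.

\begin{proof}[Sketch of proof]
Up to normalization, the secrets of consecutive children differ by
\[
A_{j-1}\xi_v-A_j\xi_v=G_ju_j .
\]
A forecaster that remembers $G_j$ has only $r$ new unknowns in child $j$. However, $G_j$ is absent from the inputs from child $j$ onwards, and before child $j$ the vector $u_j$ is masked by $w$. The forecaster must therefore summarize $G_j$ before it knows which vector $G_j$ will be applied to.

When $S\ll r^2$, Lemma~\ref{lem:key} shows that such a summary is of little use. The product $G_ju_j$ stays uncertain in all $m$ directions, with a variance about $r/D=1/(2kT)$ times that of the parent's secret. One unknown vector has become $T$ unknown vectors, each of almost the same dimension, and the step can be repeated.

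After $k$ levels there are $T^k$ secrets of dimension $D/2$, each with variance about $(CkT)^{-k}$ per coordinate. With $M\approx D(CkT)^k/(BR)^2$ repetitions, the labels resolve this uncertainty, which costs a constant regret per coordinate. The regret is then of order $DT^k$, while $n\approx(Ck)^k(DT^k)^2/(BR)^2$.
\end{proof}

\section{Specific settings: squared loss and classification}
\label{sec:specific}

\subsection{Squared loss}

\begin{corollary}\label{cor:square}
Let $\ell(\hat y,y)=(\hat y-y)^2$, $y\in\{-1,1\}$ and $BR\le1/2$. Then Theorem~\ref{thm:main}, Corollary~\ref{cor:main} and Theorem~\ref{thm:tight} hold with their lower bounds multiplied by $3/4$.
\end{corollary}

\begin{proof}
Draw $y_t$ with mean $\mu_t=x_t^\top\theta^*\in[-\frac12,\frac12]$. This replaces $\sigma(z)$ by $(1+z)/2$. The only property of the link used in Appendix~\ref{app:main} is that its derivative is at least $e^{-|z|}/4$, which still holds. So the lower bounds proved there apply to the expected log-loss regret against this model.

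Let $\tilde y_t$ be $\hat y_t$ clipped to $[-\frac12,\frac12]$. The Kullback--Leibler divergence between the laws on $\{-1,1\}$ with means $\mu_t$ and $\tilde y_t$ is at most
\[
\frac{(\tilde y_t-\mu_t)^2}{1-\tilde y_t^2}\le\frac43(\hat y_t-\mu_t)^2 .
\]
Sum over $t$ and take expectations. The divergences add up to the log-loss regret of a forecaster with $S$ bits, and $\sum_t\E(\hat y_t-\mu_t)^2$ is the squared-loss regret.
\end{proof}

For well-specified bounded data with i.i.d.\ inputs, the method of \citet{bach} has expected regret $O(d\log n)$ and stores $O(d)$ numbers. The quadratic cost is therefore due to the inputs not being i.i.d. Since the squared loss is exp-concave on this domain, the lower bounds also apply to online exp-concave optimization.

\subsection{Classification with a margin}

Suppose that $\|x_t\|\le1$ and that some $\theta$ with $\|\theta\|\le1$ satisfies $y_t\theta^\top x_t\ge\gamma$ for all $t$. The Perceptron makes at most $1/\gamma^2$ mistakes \citep{novikoff}, whereas cutting-plane methods make $O(d\log(1/\gamma))$. This gap is also a matter of memory.

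\begin{proposition}\label{prop:margin}
There is a universal constant $C$ with the following property. Let $k\ge1$ be an integer, let $\bar\kappa=1/(d\gamma^2)\ge(Ck)^k$, and let $d\le S\le d^2/(\bar\kappa^{2/k}\log\bar\kappa)$. For every randomized classifier with $S$ bits, there is a fixed sequence in $\R^{d+1}$ with margin $\gamma$ on which the expected number of mistakes is at least
\[
\frac{1}{(Ck)^k\,\gamma^2\,\log\log_2(1/\gamma)} .
\]
\end{proposition}

\begin{proof}
We describe a distribution over sequences, so we may assume that the classifier is deterministic. Let $C_1$ be the constant of Lemma~\ref{lem:param}. Set $C_3=900e^4C_1$, $C=8C_3$ and $T=\lfloor\bar\kappa^{1/k}/(C_3k)\rfloor\ge1$. Then $k\log(700kT)\le\log\bar\kappa$ and $100k^2T^2\le\bar\kappa^{2/k}$, so Lemma~\ref{lem:param} applies. With its choice of $r$ and $p$, the number $\delta=30\gamma\sqrt d=30/\sqrt{\bar\kappa}$ satisfies $\log(1/\delta)\ge\Lambda+2$.

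At a leaf $v$, treat the coordinates $\xi_{v,i}$ in turn. Choose $c_i\in\{0,1\}$ so that $\xi_{v,i}$ is at distance at least $\delta/4$ from the grid $\delta(\mathbb Z+c_i/2)$. Locate $\xi_{v,i}$ by binary search among the grid points $\tau\in[-4\sqrt D,4\sqrt D]$. These points define at most $4/(15\gamma)+2\le1/(2\gamma)$ cells, so $L=\lfloor\log_2(1/\gamma)\rfloor$ comparisons suffice. Repeat the last one if needed, so that there are exactly $L$. The comparison with $\tau$ is presented as the example
\[
x=\frac1{\sqrt2}\Big(\Phi_v^\top e_i,\ -\frac{\tau}{4\sqrt D}\Big),\qquad y=\operatorname{sign}(\xi_{v,i}-\tau).
\]
The vector $(\xi,4\sqrt D)/(5\sqrt D)$ has norm at most one and margin at least $\delta/(20\sqrt{2D})\ge\gamma$.

Let $E_i\subset\{1,\dots,L\}$ be the set of mistakes in the $i$-th search. Since $\sum_EL^{-|E|}=(1+1/L)^L\le e$, its Shannon entropy is at most $1+\E|E_i|\log L$. From $\Phi_v$, $W_v$ and $(c_i,E_i)_i$ one can replay the leaf and locate each $\xi_{v,i}$ in an interval of length $\delta$. Hence
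\[
h(\xi_v\mid\Phi_v,W_v)\le\frac D2(\log2+1+\log\delta)+\log L\sum_i\E|E_i| .
\]
By Proposition~\ref{prop:hidden}, each leaf causes at least $D/(2\log L)$ mistakes in expectation. Finally, $DT^k/2\ge d\bar\kappa/(4(2C_3k)^k)\ge\gamma^{-2}(Ck)^{-k}$.
\end{proof}

Taking $k$ constant, $d^{2-\varepsilon}$ bits force $\Omega\big(\gamma^{-2}/\log\log(1/\gamma)\big)$ mistakes whenever $d\le1/\gamma\le d^{O(1)}$.

\paragraph{Comparison with \citet{blanchard}}
In the feasibility problem, one must find a point of a convex subset of the unit ball that contains a ball of radius $\gamma$, using a separation oracle. \citet{blanchard} showed that with $d^{1+\delta}$ bits the number of calls has exponent at least $2\frac{1-\delta}{1+1.01\delta}-o(1)$ in $1/\gamma$ for deterministic methods. For randomized methods, the exponent is $2(1-4\delta)-o(1)$ when $\delta\le1/4$. These exponents reach the value $2$ of gradient descent only at nearly linear memory.

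Proposition~\ref{prop:margin} gives the exponent $2$ for every $\delta<1$. This applies to any randomized method whose expected number of calls is bounded against every valid oracle, including oracles that depend on past queries. Indeed, the set
\[
\{\theta:\|\theta\|\le1,\ y_t\theta^\top x_t>0\text{ for all }t\}
\]
contains a ball of radius $\gamma/3$. Classify with the method's current query point and, after a mistake, return $y_tx_t$ as the separating direction. This classifier has the memory of the method (including any step counter), and each mistake uses one call.

\section*{Conclusion and future work}

The covariance matrix kept by GAF and its relatives is, in the worst case, essentially the smallest summary of the past that yields fast rates. With polynomially less memory, mixability gives no advantage over convexity.

Several questions remain. Between $d^2/\log^4n$ and $d^2\log n$ bits we do not determine the regret, and for superpolynomial horizons the factor $(Ck)^{k/2}$ may be improvable. The dependence on $BR$ is shown to be tight only for $BR\le\sqrt d$. With $K$ classes GAF stores $(dK)^2$ numbers, and we do not know the optimal dependence on $K$. Finally, our bounds concern memory and place no restriction on running time.

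\newpage
\appendix
\begin{center}\huge Supplementary material\end{center}

\section{Notation and relevant identities}

The law of the data does not depend on the forecaster. It is therefore enough to bound $\E R_n(\theta^*)$ from below for each value of the seed, and we assume from now on that the forecaster is deterministic.

Every vector whose differential entropy appears below is square integrable. Thus $h(X\mid Z)$, the mean entropy of the conditional law, is well defined in $[-\infty,\infty)$. We write $\Ent$ for Shannon entropy and $I$ for mutual information. We use the chain rule, the change of variables formula, data processing, and the fact that conditioning reduces entropy \citep{cover}. We also use Gibbs' inequality: $h(X\mid Z)\le\E[-\log f(X\mid Z)]$ for any conditional density $f$.

For $X\in\R^r$, define the entropy deficit per coordinate
\[
\Delta(X\mid Z)=\frac12\log(2\pi e)-\frac1r\,h(X\mid Z).
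\]
Now let $X$ have dimension at least $r$, and let $V$ be a deterministic subspace of dimension $r$. Let the columns of $Q$ and $Q_\perp$ be orthonormal bases of $V$ and $V^\perp$. Define
\[
\Delta_V(X\mid Z)=\Delta(Q^\top X\mid Q_\perp^\top X,Z),\qquad\Delta^*(X\mid Z)=\sup_{\dim V=r}\Delta_V(X\mid Z).
\]
A bound on $\Delta^*$ says that $X$ stays uncertain along any $r$ directions, even after all the others are revealed.

If $L$ is a linear map with kernel $V$, and $J$ is a linear map into $\R^r$ that is injective on $V$, then
\begin{equation}\label{eq:change}
\Delta(JX\mid LX,Z)=\Delta_V(X\mid Z)-\frac1r\log|\det(JQ)| .
\end{equation}
Indeed, $LX$ and $Q_\perp^\top X$ determine each other, and $JX=JQ(Q^\top X)+JQ_\perp(Q_\perp^\top X)$.

The law of $\xi$ is rotation invariant and $\E\|\xi\|^2\le D$. Since $\Phi_v$ has orthonormal rows and is independent of $\xi$,
\begin{equation}\label{eq:moment}
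\E[\xi_v\xi_v^\top]\preceq I\qquad\text{for every node }v.
\end{equation}

Finally, we attach side information $\cK_v$ to each node. It is trivial at the root. If $G_1,\dots,G_T$ are the matrices drawn at $v$, then
\[
\cK_{vj}=\big(\cK_v,\ (G_i)_{i\ne j},\ W_{vj}\big).
\]
By induction, $\cK_v$ determines $\Phi_v$ and $W_v$, because $A_j$ does not involve $G_j$. The matrices drawn at $v$ do not affect the rounds before its subtree, so they are independent of $(\xi_v,\cK_v)$.

\section{Main proof}
\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:hidden}]
Let $s=r-p-2\ge r/2$. We bound $\Delta^*(\xi_v\mid\cK_v)$ along the path from the root to a leaf.

\medskip\noindent\emph{The root.}
By Markov's inequality, the conditioning event that defines $\xi$ has probability at least $3/4$. Hence
\[
h(\xi)\ge\tfrac D2\log(2\pi)+\tfrac12\E\|\xi\|^2+\log\tfrac34 .
\]
By Gibbs' inequality, $h(Q_\perp^\top\xi)\le\frac{D-r}2\log(2\pi)+\frac12\E\|\xi\|^2$. Subtracting gives $\Delta^*(\xi)\le\frac12+\frac1r\log\frac43\le1$.

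\medskip\noindent\emph{From a node to a child.}
We claim that for each internal node $v$ and each $1\le j\le T$,
\begin{equation}\label{eq:rec}
\Delta^*(\xi_{vj}\mid\cK_{vj})\le\frac rs\,\Delta^*(\xi_v\mid\cK_v)+\frac12\log(700kT)+\frac S{pr}.
\end{equation}
Fix an $r$-dimensional subspace $V'\subset\R^m$. Condition on the value of $(G_i)_{i\ne j}$, which leaves the law of $(\xi_v,\cK_v,G_j)$ unchanged. Write
\[
G=G_j,\qquad u=u_j,\qquad\psi=A_j\xi_v,\qquad Y=A_{j-1}\xi_v=\psi+Gu,\qquad N=(A_jA_j^\top)^{-1/2}.
\]
Then $\xi_{vj}=N\psi$, and the subspace $V=N^{-1}V'$ is deterministic. All singular values of $N$ are at least $1/\|A_j\|$, so \eqref{eq:change} gives
\begin{equation}\label{eq:step1}
\Delta_{V'}(\xi_{vj}\mid\cK_v,W_{vj})\le\Delta_V(\psi\mid\cK_v,W_{vj})+\log\|A_j\| .
\end{equation}

Let $Q,Q_\perp$ be orthonormal bases of $V,V^\perp$, and set
\[
H=Q^\top G,\qquad a=Q^\top\psi,\qquad z=Q^\top Y=a+Hu,\qquad Z=\big(\cK_v,\ (u_i)_{i\ne j},\ Q_\perp^\top G,\ Q_\perp^\top Y\big).
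\]
We check the assumptions of Lemma~\ref{lem:key} with $W=W_{vj}$.
\begin{itemize}
\item The $r\times r$ matrix $H$ has independent $\mathcal N(0,1/D)$ entries and is independent of $(\xi_v,\cK_v,Q_\perp^\top G)$. Since $Q_\perp^\top Y=Q_\perp^\top\psi+(Q_\perp^\top G)u$, it is independent of $(u,a,Z)$.
\item By \eqref{eq:moment}, $\E\|u\|^2\le r$ and $a$ is square integrable.
\item The triple $(Z,H,z)$ carries the same information as $(\cK_v,G,Y,(u_i)_{i\ne j})$. For $j'<j$, \eqref{eq:A} gives $A_{j'}\xi_v=Y+\sum_{j'<i<j}G_iu_i$. So this triple determines $W_v$ and all pairs $(\Phi_{vj'},\xi_{vj'})$ with $j'<j$. The state $W_{vj}$ is a function of these and of the fresh randomness used in the subtrees of the earlier children. It is therefore conditionally independent of $(u,a)$ given $(Z,H,z)$.
\end{itemize}
The pair $(u,Z)$ determines $Q_\perp^\top\psi$ and $\cK_v$. Hence Lemma~\ref{lem:key} yields
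\begin{equation}\label{eq:step2}
\Delta_V(\psi\mid\cK_v,W_{vj})\le\Delta(a\mid u,Z,W_{vj})\le\frac rs\,\Delta(u\mid Z,H,z)+\frac12\log\frac{e^2D}s+\frac S{pr}.
\end{equation}

To bound $\Delta(u\mid Z,H,z)$, condition also on $G$, which is independent of $(\xi_v,\cK_v)$. The linear map $\xi_v\mapsto(Y,(u_i)_{i\ne j})$ has kernel
\[
\{(-Gb,0,\dots,0,b,0,\dots,0):b\in\R^r\},
\]
with $b$ in the $j$-th block. On this kernel, the map $\xi_v\mapsto u$ multiplies volumes by $\det(I+G^\top G)^{-1/2}$. Apply \eqref{eq:change} and average over $G$. Using the concavity of $\log\det$ and $\E[G^\top G]=(m/D)I\preceq I$, we get
\begin{equation}\label{eq:step3}
\Delta(u\mid Z,H,z)\le\Delta^*(\xi_v\mid\cK_v)+\frac1{2r}\E\log\det(I+G^\top G)\le\Delta^*(\xi_v\mid\cK_v)+\frac12\log2 .
\end{equation}

An $m_1\times m_2$ standard Gaussian matrix has expected operator norm at most $\sqrt{m_1}+\sqrt{m_2}$ \citep{davidson}. Since $m+Tr\le D$, this gives $\E\|A_j\|\le1+\sqrt2$. Combine \eqref{eq:step1}--\eqref{eq:step3}, average over $(G_i)_{i\ne j}$, and use $r/s\le2$ and $D/s\le4kT$. The additive terms other than $S/(pr)$ sum to at most
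\[
\log(1+\sqrt2)+\log2+\tfrac12\log(4e^2kT)\le\tfrac12\log(700kT).
\]
Taking the supremum over $V'$ proves \eqref{eq:rec}.

\medskip\noindent\emph{The leaf.}
Applying \eqref{eq:rec} $k$ times gives $\Delta^*(\xi_v\mid\cK_v)\le\Lambda$ at each leaf. Split $\xi_v\in\R^{D/2}$ into $kT$ blocks of $r$ coordinates. Given $\cK_v$ and all other blocks, each block has entropy at least $r(\frac12\log(2\pi e)-\Lambda)$. Since $\cK_v$ determines $(\Phi_v,W_v)$, the chain rule concludes the proof.
\end{proof}

We now turn entropy into regret, by the classical mutual information argument (see, e.g., \citealp{shamir}, for its use in logistic regression).

\begin{lemma}\label{lem:regret}
Let $D=2kTr\le d$, $p+2\le r/2$, $BR\le2\sqrt D$ and $DT^kM/2\le n$. With $\Lambda$ as in \eqref{eq:Lambda},
\begin{equation}\label{eq:master}
\cR(n,d,S)\ge\frac{DT^k}2\Big(\frac12\log\frac{MB^2R^2}{120D}-\Lambda\Big).
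\end{equation}
\end{lemma}

\begin{proof}
Fix a leaf $v$, let $\mathbf y$ be its labels, and let $F=(\Phi_v,W_v)$. Given $F$, the successive predictions define a probability distribution on $\mathbf y$. The expected loss of the forecaster on the leaf is thus at least $\Ent(\mathbf y\mid F)$. The expected loss of $\theta^*$ is $\Ent(\mathbf y\mid\xi_v,F)$. The expected regret on the leaf is therefore at least
\[
I(\xi_v;\mathbf y\mid F)\ge h(\xi_v\mid F)-\sum_{i=1}^{D/2}h(\xi_{v,i}\mid\mathbf y).
\]

Let $\alpha=BR/(2\sqrt D)\le1$. The frequency of the label $1$ for the $i$-th input estimates $\sigma(\alpha\xi_{v,i})$ with mean squared error at most $1/(4M)$. Hence $h(\sigma(\alpha\xi_{v,i})\mid\mathbf y)\le\frac12\log\frac{2\pi e}{4M}$. We have $\sigma'(z)\ge e^{-|z|}/4$, and $\E|\xi_{v,i}|\le1$ by \eqref{eq:moment}. A change of variables then gives
\[
h(\xi_{v,i}\mid\mathbf y)\le\frac12\log\frac{2\pi e}{4M}+\log\frac4\alpha+1\le\frac12\log(2\pi e)-\frac12\log\frac{MB^2R^2}{120D}.
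\]
Apply Proposition~\ref{prop:hidden} and sum over the $T^k$ leaves. The remaining rounds have nonnegative expected regret.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $C_1$ be the constant of Lemma~\ref{lem:param}. Set $C_2=120e^2C_1$, $C=64C_2$ and
\[
T=\big\lfloor\kappa^{1/k}/\sqrt{C_2k}\big\rfloor\ge1 .
\]
Since $C_2kT^2\le\kappa^{2/k}$, we have $k\log(700kT)\le2\log\kappa$, and so
\[
100k^3T^2\log(700kT)\le k\,\kappa^{2/k}\log\kappa .
\]
Lemma~\ref{lem:param} then provides $r$ and $p$ with $d/2\le D\le d$ and $\Lambda\le\frac k2\log(C_1kT)$. In particular $BR\le2\sqrt D$. Choose
\[
M=\big\lceil120e^2D\,(C_1kT)^k/(BR)^2\big\rceil ,
\]
so that the parenthesis in \eqref{eq:master} is at least $1$. The argument of the ceiling is at least $1$, so the number of rounds satisfies
\[
\frac{DT^kM}2\le\frac{120e^2d^2(C_1kT^2)^k}{(BR)^2}\le120e^2\Big(\frac{C_1}{C_2}\Big)^k\frac{d^2\kappa^2}{(BR)^2}\le n .
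\]
Lemma~\ref{lem:regret} gives
\[
\cR(n,d,S)\ge\frac{dT^k}4\ge\frac{d\kappa}{4(4C_2k)^{k/2}}\ge\frac{BR\sqrt n}{(Ck)^{k/2}} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
(i) By monotonicity we may take $S=\lfloor d^{2-\varepsilon}\rfloor\ge d$. With $k=\lceil4A/\varepsilon\rceil$, we have $k\kappa^{2/k}\log\kappa\le kAd^{\varepsilon/2}\log d\le d^\varepsilon$ for large $d$. Theorem~\ref{thm:main} then applies as soon as $\kappa\ge(Ck)^{k/2}$.

(ii) Let $L=\log\kappa$ and $k=\lceil2L/(q\log L)\rceil$. Then $\kappa^{2/k}\le L^q$, and $Ck\le L$ if $\kappa_0$ is large enough. Hence
\[
k\kappa^{2/k}L\le L^{q+2}\qquad\text{and}\qquad(Ck)^{k/2}\le L^{k/2}\le\kappa^{1/q}\sqrt L\le\kappa .
\]
Theorem~\ref{thm:main} gives $\cR(n,d,S)\ge d\kappa^{1-1/q}/\sqrt L$. The assumption on $S$ implies $d\ge L^{q+2}$, so $\sqrt L\le d^{1/q}$ and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
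Take $k=1$, $r=\lfloor d/(2T)\rfloor$, $p=\lfloor r/4\rfloor$ and $M=\lfloor2n/(DT)\rfloor$. Then $r\ge\max\{8,d/(4T)\}$, $p\ge r/8$ and $p+2\le r/2$. Thus
\[
\Lambda\le2+\log(700T)+256\,T^2S/d^2\le2+\log(700T)+\tfrac14\log\kappa .
\]
Since $n\ge\kappa^2d\ge dT$, we have $M\ge n/(dT)$, and so $MB^2R^2/(120D)\ge\kappa^2/(120T)$. The parenthesis in \eqref{eq:master} is therefore at least $\frac34\log\kappa-\frac32\log T-11\ge\frac12\log\kappa$. Finally, $DT/2\ge dT/4$.
\end{proof}

\section{Technical lemmas}

The next lemma is the core of the argument. One party sees a Gaussian matrix $H$ and the vector $z=a+Hu$, and sends a short message $W$ to a second party who knows $u$. If the first party is uncertain about $u$, then the second remains uncertain about $a$.

The proof draws several points from one affine subspace and changes variables, in the spirit of the $k$-plane estimates of \citet{drury}. Orthogonalizing independent draws of the unknown vector is also a step in \citet{sharan}. What matters here is that the factor $r/s$ can be made close to one, so that the bound survives many iterations.

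\begin{lemma}\label{lem:key}
Let $u,a\in\R^r$ be square integrable with $\E\|u\|^2\le r$, and let $Z$ be any random variable. Let $H\in\R^{r\times r}$ have independent $\mathcal N(0,1/D)$ entries and be independent of $(u,a,Z)$. Set $z=a+Hu$. Let $W$ take at most $2^S$ values and be conditionally independent of $(u,a)$ given $(Z,H,z)$. Then, for every integer $p\ge1$ with $s=r-p-2\ge1$,
\[
\Delta(a\mid u,Z,W)\le\frac rs\,\Delta(u\mid Z,H,z)+\frac12\log\frac{e^2D}s+\frac S{pr}.
\]
\end{lemma}

\begin{proof}
Let $\Xi=(Z,H,z,W)$ and $\Delta_0=\Delta(u\mid Z,H,z)=\Delta(u\mid\Xi)$. We may assume that $\Delta_0$ is finite, so that $u$ has a density given $\Xi$.

Let $u^0=u$, and draw $u^1,\dots,u^p$ so that $u^0,\dots,u^p$ are i.i.d.\ given $\Xi$. Set $a^i=z-Hu^i$. Each triple $(u^i,a^i,\Xi)$ has the law of $(u,a,\Xi)$. Write $u^{<i}=(u^0,\dots,u^{i-1})$ and define
\[
\Delta_i=\Delta(u^i\mid u^{<i})\quad(1\le i\le p),\qquad\cB=(Z,W,a,u^0,\dots,u^p).
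\]
Since $h(u^i\mid u^{<i})\ge h(u^i\mid\Xi,u^{<i})=h(u\mid\Xi)$, we have $\Delta_i\le\Delta_0$.

\medskip\noindent\emph{Step 1: what $\cB$ reveals about $H$.}
The triple $(Z,a,u^0)$ is independent of $H$, and $W$ has entropy at most $S$. Moreover, $(H,Z,W,a,u^{<i})$ and $(\Xi,u^{<i})$ determine each other. By the chain rule,
\begin{equation}\label{eq:info}
I(H;\cB)\le S+\sum_{i=1}^p\Big[h(u^i\mid Z,W,a,u^{<i})-h(u^i\mid\Xi,u^{<i})\Big]\le S+r\sum_{i=1}^p(\Delta_0-\Delta_i).
\end{equation}

\noindent\emph{Step 2: the draws are far from linearly dependent.}
Let $\rho_i(x)$ be the distance from $x$ to the linear span of $u^{<i}$. This span has codimension at least $r-p=s+2$. So, for a standard Gaussian vector $g\in\R^r$, the variable $\rho_i(g)$ stochastically dominates a $\chi_{s+2}$ variable, and
\[
\E_g\big[\rho_i(g)^{-s}\big]\le\frac{2^{-s/2}}{\Gamma(s/2+1)}\le\Big(\frac es\Big)^{s/2}.
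\]
Apply Gibbs' inequality with the density proportional to $\rho_i(x)^{-s}e^{-\|x\|^2/2}$. Using $\E\|u^i\|^2\le r$,
\[
h(u^i\mid u^{<i})\le s\,\E\log\rho_i(u^i)+\frac r2\log(2\pi e)+\frac s2\log\frac es ,
\]
that is,
\begin{equation}\label{eq:dist}
\E\log\rho_i(u^i)\ge\frac12\log\frac se-\frac rs\,\Delta_i .
\end{equation}

\noindent\emph{Step 3: the vectors $a^i$ have large joint entropy.}
Let $U\in\R^{r\times p}$ have columns $u^i-u^0$. It has full column rank almost surely. Write its Gram--Schmidt decomposition as $U=OP$, with $O^\top O=I_p$ and $P$ triangular with positive diagonal. The entry $P_{ii}$ is the distance from $u^i$ to the affine span of $u^{<i}$, so $P_{ii}\ge\rho_i(u^i)$.

The matrices $O$ and $P$ are functions of $\cB$, and $a^i=a-H(u^i-u^0)$. Therefore
\begin{equation}\label{eq:joint}
\begin{aligned}
p\,h(a\mid u,Z,W)&\ge h(a^1,\dots,a^p\mid\cB)=h(HOP\mid\cB)\\
&=h(HO\mid\cB)+r\,\E\log\det P\\
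&\ge h(HO\mid\cB)+r\sum_{i=1}^p\E\log\rho_i(u^i).
\end{aligned}
\end{equation}

Fix the value of $\cB$. The map $H\mapsto HO$ sends the unconditional law of $H$ to $\nu=\mathcal N(0,1/D)^{\otimes rp}$. By data processing, the divergence of the conditional law of $HO$ from $\nu$ is at most the divergence of the conditional law of $H$ from its unconditional law. The latter has mean $I(H;\cB)$. Since the density of $\nu$ is at most $(2\pi/D)^{-rp/2}$,
\begin{equation}\label{eq:HO}
h(HO\mid\cB)\ge\frac{rp}2\log\frac{2\pi}D-I(H;\cB).
\end{equation}

Substitute \eqref{eq:info}, \eqref{eq:dist} and \eqref{eq:HO} into \eqref{eq:joint}, and divide by $rp$:
\[
\frac1r\,h(a\mid u,Z,W)\ge\frac12\log\frac{2\pi s}{eD}-\frac S{pr}-\frac1p\sum_{i=1}^p\Big[\Delta_0+\Big(\frac rs-1\Big)\Delta_i\Big].
\]
Each bracket is at most $\frac rs\Delta_0$, which proves the lemma.
\end{proof}

The following lemma records the choice of $r$ and $p$.

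\begin{lemma}\label{lem:param}
Let $k,T\ge1$ be integers and suppose that $d\le S\le d^2/(100k^3T^2\log(700kT))$. Let $r=\lfloor d/(2kT)\rfloor$ and $p=\lceil S/r\rceil$. Then $d/2\le D\le d$, $p+2\le r/2$, and
\[
\Lambda\le\frac k2\log(C_1kT),\qquad\text{where }C_1=700e^6 .
\]
\end{lemma}

\begin{proof}
Let $L=\log(700kT)\ge6$. The assumption forces $d\ge2kT$, so $r\ge d/(4kT)$ and $D\ge d/2$. Since $S/r\ge2$, we have $p+2\le S/r+3\le\frac52S/r$. Hence
\[
\frac{p+2}r\le\frac{40k^2T^2S}{d^2}\le\frac{0.4}{kL}
\qquad\text{and}\qquad
\Big(\frac r{r-p-2}\Big)^k\le\frac1{1-0.4/L}\le1+\frac1L .
\]
As $S\le pr$, we conclude that $\Lambda\le(1+1/L)\,k\,(L/2+2)\le k(L/2+3)$.
\end{proof}

Finally, the classical upper bounds hold in our model, where memory is counted in bits.

\begin{lemma}\label{lem:upper}
For the logistic loss and $n\ge2$, regret $3BR\sqrt n$ is achievable with $O(d\log(nd))$ bits. If $B=R=1$, regret $O(d\log n)$ is achievable with $O(d^2\log(nd))$ bits.
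\end{lemma}

\begin{proof}
Run projected OGD from $0$ with step size $\eta=B/(R\sqrt n)$. Its standard analysis bounds the regret by $B^2/(2\eta)+\eta nR^2/2=BR\sqrt n$. After each step, round every coordinate toward zero to a multiple of $B/(n\sqrt d)$. The iterate stays in the ball, and its squared distance to the comparator changes by at most $4B^2/n$. This adds at most $2B^2/\eta=2BR\sqrt n$ to the bound.

For $B=R=1$, the loss is exp-concave on the ball with a universal constant. The analysis of \citet{ons} bounds the regret of round $t$ by $g_t^\top(\theta_t-\theta)-c\,(g_t^\top(\theta_t-\theta))^2$, where $g_t$ is the gradient and $c>0$ is universal. For any vectors $g_t$ of norm at most one, it then bounds the sum of these terms by $O(d\log n)$. It does so by telescoping $\|\theta_{t+1}-\theta\|^2_{\Sigma_t}$, where $\Sigma_t=\lambda I+\sum_{i\le t}g_ig_i^\top$ and $\lambda$ is a constant.

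Round the gradients and the iterates toward zero to multiples of $1/(n^2\sqrt d)$. Each entry of $\Sigma_t-\lambda I$ can then be stored exactly with $O(\log(nd))$ bits. Since $\|\Sigma_t\|=O(n)$, both roundings change the inequality of each round by $O(1/n)$, and hence the regret bound by $O(1)$.
\end{proof}

\end{document}
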